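# Equivalences for Multi-Agent Influence Diagrams: A Short Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hammond, Fox, Everitt, Abate, and Wooldridge gave conversions between multi-agent influence diagrams and extensive form games, together with a theorem that these conversions preserve payoffs, subgames, and equilibria. In this paper, we give a shorter proof, based on viewing the game tree as reading the diagram's variables one at a time. One product identity then handles both conversions and all subgames, and the d-separation argument reduces to inspecting one edge. We also show by counterexample that the printed statement needs some corrections, and our proof is of the corrected statement.

## 1 Introduction

Multi-agent influence diagrams (MAIDs), due to Koller and Milch [5], describe a game through its variables and their dependencies. An extensive form game (EFG) instead lists the ways in which play can unfold. The diagram can be much smaller than the tree, so it is useful to know that game-theoretic conclusions transfer between the two.

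Hammond et al. [3] address this question for parametrised diagrams, which they call multi-agent influence models (MAIMs). Their main result has five parts (Lemma 1, Corollary 1, Proposition 1, Corollary 2, and Proposition 2 of [3]). It says that their two conversions preserve payoffs and Nash equilibria, that each subgame of the tree has a counterpart in the model, that subgame perfection passes from the model to the tree, and that trembling hand perfection passes in both directions.

### 1.1 Contribution

We make three contributions. First, we isolate a relation between trees and models that both conversions satisfy, and derive the equality of payoffs from it once (Section 3.3).

Second, we simplify the subgame argument, which is the longest proof in [3]. That proof distinguishes two shapes of path, locates a fork on one of them, treats directed paths separately, and then rederives the strategy and payoff correspondence by conditioning. Ours observes that every path into the subgame is blocked at the edge by which it enters. The payoff identity then applies to the subgame unchanged.

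Third, we correct the statement. Taken literally, it is false (Section 4), and our Theorem 1 departs from it as follows.

- "Null" decision contexts are those at which the decision rule does not affect payoffs. This is the property used in the proofs of [3].
- Subgame payoffs agree up to an additive constant, as in the journal version [4].
- The two subgame claims carry a regularity hypothesis. It holds for the complete tree of a model and for the default model of a tree. Each of the three size reductions allowed in [3] can make both claims fail. The other three claims survive these reductions.
- Absentmindedness is excluded, as in the main construction of [3]. Equivalence fails for the extension sketched there.

### 1.2 Related Work

The conversion of a model into a tree, and the equality of payoffs in that direction, go back to Koller and Milch [5]. The reverse conversion and the notion of a MAIM subgame are from [3]. So are two ideas that we keep: building the MAIM subgame from the variables occurring in the EFG subgame, and using closure under information sets to show that earlier variables are observed. The journal version restates the subgame result with the additive constant [4, Proposition 10], and Fox et al. [2] later model absentmindedness by shared decision rules. We know of no shorter proof than that of [3], and our comparison above is with that version.

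The summation in Lemma 2 is the standard normalisation of a truncated factorisation [7]. Describing the variables of a graphical model by a tree is also familiar from context-specific independence [1] and chain event graphs [11]. We use no result of [3] or [4].

## 2 Background

In this section, we recall the two representations and their solution concepts. The following game [10] will supply our main counterexamples.

**Example 1** (Market entry). *An entrant chooses $A\in\{\mathrm{in},\mathrm{out}\}$ and an incumbent chooses $D\in\{\mathrm{fight},\mathrm{yield}\}$. Their payoffs are $(2,3)$ if the entrant stays out, $(1,1)$ if entry is fought, and $(3,2)$ if the incumbent yields to entry.*

### 2.1 Extensive Form Games

**Definition 1** ([6]). An **EFG** $\mathcal G$ is a finite rooted tree. Each leaf $\ell$ has a payoff vector $U(\ell)$. Every other node $h$ is either a chance node, with a distribution $P_h$ on its outgoing edges, or a decision node. The decision nodes are partitioned into **information sets**, each with one owner and one set of actions labelling the outgoing edges of its nodes.

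A **play** is a path from the root to a leaf. A **strategy profile** $\sigma\in\Sigma$ gives a distribution over actions at each information set. Write $P^\sigma(\ell)$ for the product of the edge probabilities on the play to $\ell$. The vector of expected payoffs is $\mathcal U_{\mathcal G}(\sigma)=\sum_\ell P^\sigma(\ell)U(\ell)$. A node and its descendants form an **EFG subgame** if they contain every information set that they meet.

### 2.2 Multi-Agent Influence Diagrams

**Definition 2** ([3, 5]). A **MAIM** $\mathcal M$ is a finite directed acyclic graph of chance, decision, and utility nodes, each with a finite domain. Each decision or utility node has an owner. A chance node $X$ has a conditional distribution $\Pr(X\mid\mathbf{Pa}_X)$ given its parents. A utility node has no children and is a real function of its parents.

We reserve the word **variable** for chance and decision nodes. An **assignment** $\mathbf s$ gives a value to every variable, and $u(\mathbf s)$ is the vector obtained by summing each player's utility nodes. A **context** of a decision $D$ is a setting $\mathbf{pa}_D$ of its parents. A **policy profile** $\pi\in\Pi$ gives a distribution $\pi_D(\cdot\mid\mathbf{pa}_D)$ at each context of each decision. It determines

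$$\Pr\nolimits^\pi(\mathbf s)=\prod_X\Pr(x\mid\mathbf{pa}_X)\prod_D\pi_D(d\mid\mathbf{pa}_D),\qquad \mathcal U_{\mathcal M}(\pi)=\sum_{\mathbf s}\Pr\nolimits^\pi(\mathbf s)\,u(\mathbf s).$$

### 2.3 Relevance and Subgames

A path, which may traverse edges in either direction, is **blocked** by a set $\mathbf W$ if some interior node is a non-collider in $\mathbf W$, or is a collider that is outside $\mathbf W$ and has no descendant in $\mathbf W$ [7]. A node $Z$ is **r-reachable** from a decision $D$ of player $i$ if, after adding a new parent $\hat Z$ to $Z$, some path from $\hat Z$ to a utility node of $i$ descending from $D$ is not blocked by $\mathbf{Pa}_D\cup\{D\}$.

**Definition 3** ([3]). A set of nodes $\mathbf B$ is a **subgame base** if it contains every directed path between two of its members and every node r-reachable from one of its decisions. A base and a setting $\mathbf y$ of the nodes outside it determine a **MAIM subgame** in two steps:

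- Keep only the nodes of $\mathbf B$, and substitute $\mathbf y$ for their missing parents.
- Reclassify as chance nodes those utility nodes that descend from no decision in $\mathbf B$.

Substituting $\mathbf y$ also turns each policy profile of $\mathcal M$ into one for the subgame.

### 2.4 Equilibrium Refinements

In either representation, a profile is a **Nash equilibrium (NE)** if no player gains by deviating alone. It is a **subgame perfect equilibrium (SPE)** if it induces an NE in every subgame.

A **perturbation** $\delta$ gives each action, at each information set or context, a minimum probability in $(0,1)$. At each information set or context these minima sum to at most one. The perturbed game admits only the profiles that respect them. A profile is a **trembling hand perfect equilibrium (THPE)** if it is a limit of NEs of perturbed games with $\delta_k\to0$ [3, 9].

## 3 Transformations and Equivalences

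In this section, we state the two conversions of [3] in closed form and then give our results. In both conversions, each non-leaf node of the tree is labelled by a variable, its outgoing edges are labelled by distinct values of that variable, and no variable occurs twice on a play. We therefore *identify each tree node with the partial assignment made on the way to it*.

### 3.1 MAIM to EFG

The procedure $\mathsf{maim2efg}$ splits on the variables in a topological order. Chance probabilities are copied from the model, and a leaf $\ell$ pays $u(\ell)$. Two decision nodes share an information set when they have the same label $D$ and agree on $\mathbf{Pa}_D$.

The tree may be made smaller in two ways. Chance branches of probability zero are deleted in [3], and we allow them to be either deleted or kept. There is also a **reduced** variant that splits only on decisions and their parents, which we treat in Appendix A.3.

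### 3.2 EFG to MAIM

The procedure $\mathsf{efg2maim}$ starts from a partition of the non-leaf nodes into **intervention sets**, which become the variables. Each is a set of chance nodes or a union of one player's information sets. Its nodes have a common set of edge labels, and no play meets it twice. By default, each chance node and each information set is its own intervention set.

Let $\mu(I)$ be the set of variables to which all nodes of an information set $I$ assign a common value. Information sets that are merged must have the same $\mu(I)$ and give it different settings. (The last requirement is implicit in [3], whose proof matches a context to a single information set.) The model is as follows.

- A decision has its actions as its domain and has parents $\mu(I)$, for any of its information sets $I$.
- The parents of a chance variable $X$ are the variables assigned by at least one node of $X$. If their values extend a node $h\in X$, then $X$ has distribution $P_h$. Otherwise it takes an extra value $\bot$.
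- For each player $i$ and each set that is the set of variables on some play, there is a utility node with those parents. It equals $i$'s payoff at $\ell$ if its parents' values form a leaf $\ell$, and zero otherwise.

Writing $\mathcal M=\mathsf{efg2maim}(\mathcal G)$ presupposes that this graph is acyclic, so that $\mathcal M$ is a MAIM.

### 3.3 Equivalences

We give the idea behind each result here, and complete proofs in Appendix A. Call a context **null** if changing a policy profile at that context never changes any expected payoff.

**Definition 4** ([3]). A **natural mapping** is a bijection $f:\Sigma\to\Pi/{\sim}$, where $\sim$ is an equivalence relation relating only profiles that agree outside null contexts, such that $\mathcal U_{\mathcal G}(\sigma)=\mathcal U_{\mathcal M}(\pi)$ whenever $\pi\in f(\sigma)$. If one exists, $\mathcal G$ and $\mathcal M$ are **equivalent**.

The next definition records what the two conversions have in common.

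**Definition 5.** Let $\mathcal G$ be labelled as above by variables of $\mathcal M$, with matching types and owners. We say that $\mathcal G$ **reads** $\mathcal M$ if:

- **(R1)** At a chance node $h$ labelled $X$, we have $\Pr(X\mid\mathbf{pa}_X)=P_h$ under every assignment extending $h$.
- **(R2)** A decision node labelled $D$ assigns all of $\mathbf{Pa}_D$ and offers every value of $D$. Two decision nodes share an information set exactly when they have the same label and context.
- **(R3)** At a leaf $\ell$, we have $u(\mathbf s)=U(\ell)$ for every assignment $\mathbf s$ extending $\ell$.

**Lemma 1.** *If $\mathcal G\in\mathsf{maim2efg}(\mathcal M)$ splits on all variables, or $\mathcal M=\mathsf{efg2maim}(\mathcal G)$, then $\mathcal G$ reads $\mathcal M$.*

By (R2), the information sets can be identified with some of the contexts. Every policy profile $\pi$ thus restricts to a strategy profile $\bar\pi$. Because the variables not read on a play sum out, restriction preserves payoffs.

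**Lemma 2.** *If $\mathcal G$ reads $\mathcal M$, then $\mathcal U_{\mathcal M}(\pi)=\mathcal U_{\mathcal G}(\bar\pi)$ for every $\pi$. Moreover, every assignment of positive probability extends a leaf.*

For a given EFG subgame, write $\mathbf Y$ for the variables assigned by its root and $\mathbf T$ for the variables labelling its nodes. These sets are disjoint.

**Definition 6.** A conversion is **regular** in either of the following cases:

- It uses $\mathsf{maim2efg}$, splits on all variables, and deletes no branch. As in [3], every split is assumed to have at least two branches.
- It uses $\mathsf{efg2maim}$ and, for every subgame, each play that meets $\mathbf T$ consists of variables in $\mathbf Y$ followed by variables in $\mathbf T$.

The default intervention sets are always regular, because a play meeting $\mathbf T$ must then pass through the root of the subgame. So is any choice in which all plays meet the same variables in the same order, as in the three main examples of [3].

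**Theorem 1.** *Let $\mathcal G\in\mathsf{maim2efg}(\mathcal M)$ or $\mathcal M=\mathsf{efg2maim}(\mathcal G)$, and define $f(\sigma)=\{\pi:\bar\pi=\sigma\}$.*

- **(a)** *The map $f$ is a natural mapping.*
- **(b)** *A profile $\pi$ is an NE of $\mathcal M$ if and only if $\bar\pi$ is an NE of $\mathcal G$.*
- **(c)** *If the conversion is regular, every subgame $\mathcal G'$ of $\mathcal G$ is equivalent, under the restriction of $f$, to a subgame $\mathcal M'$ of $\mathcal M$, up to an additive constant for each player. The constant is the total expected value of that player's reclassified utility nodes, so it is zero if there are none.*
- **(d)** *If the conversion is regular and $\pi$ is an SPE of $\mathcal M$, then $\bar\pi$ is an SPE of $\mathcal G$.*
- **(e)** *A profile $\pi$ is a THPE of $\mathcal M$ if and only if $\bar\pi$ is a THPE of $\mathcal G$.*

Parts (a), (b), and (e) hold because $\Pi$ is just $\Sigma$ with extra coordinates that no payoff depends on. For (c) and (d), the only way into the subgame is through $\mathbf Y$, which every decision in the subgame observes. Once $\mathbf Y$ is fixed, the subtree reads what remains.

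## 4 Limits of the Equivalences

In this section, we show why the statement in [3] has to be amended.

### 4.1 Size Reductions

**Proposition 1.** *Parts (c) and (d) of Theorem 1 can fail, for every natural mapping, if zero-probability branches are deleted, if the reduced tree is used, or if intervention sets are unrestricted.*

The three counterexamples are variations on Example 1, and are verified in Appendix A.4.

1. **Deleted branches.** The only parent of $D$ is a chance variable $X$ that reports $A$ together with a fair coin toss. Both utility nodes have parents $A$ and $D$.
2. **The reduced tree.** An unobserved fair coin $H\in\{-1,1\}$ is added to both payoffs. Both firms observe a noisy copy $X$ of $H$, and the incumbent also observes $A$.
3. **Merged information sets.** Start from a tree in which the entrant has two ways of staying out. The incumbent sees the entrant's move, and its three information sets are merged into one variable $D$. If the entrant stayed out, a third player then makes a move $E$ without seeing either earlier move. This move affects no payoff, and the third player always receives zero.

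In each case, the tree has a subgame that exposes the threat to fight as not credible, and the model does not.

### 4.2 Null Contexts

In [3], a context is null if it has probability zero under every profile, or if every player's expected total utility given that context is always zero. Such contexts are null in our sense, since a rule affects only the outcomes in which its context occurs. For $\mathsf{maim2efg}$ this narrower definition suffices, as the proof of Theorem 1(a) shows.

For $\mathsf{efg2maim}$ it does not. Let a single player see a fair coin and then choose a payoff of 1 or 2. The default model has one decision for heads and one for tails, and both observe the coin. Payoffs are positive, so no context of positive probability is null in the narrower sense. Exactly one strategy earns 2. Infinitely many inequivalent policies earn 2, because the heads decision may do anything after tails. Hence there is no payoff-preserving bijection.

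### 4.3 Absentmindedness

The absentminded driver [8] who continues with probability $p$ earns $4p-3p^2$. This equals 1 for exactly two strategies, $p=1/3$ and $p=1$. The model proposed in [3, Appendix A.3] has a single parentless decision. If it were equivalent to the tree, its only context would not be null, so exactly two policies would earn 1. But its expected utility is affine in the decision rule, so the policies earning 1 form a convex set. The two games are therefore not equivalent.

## 5 Discussion and Conclusions

The equivalence results of [3] rest on two facts: the tree reads the model, and a subgame can be entered only through observed variables. The first is independent of the direction of conversion and is inherited by subgames. The second can be lost when either representation is compressed, so subgame perfection should not be transferred across a compressed conversion without a further check. Regularity is sufficient for this transfer, but we do not claim that it is necessary. An exact characterisation is a natural question for future work.

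## A Proofs

### A.1 Supporting Lemmas

**Proof of Lemma 1.** For $\mathsf{maim2efg}$, parents are assigned before their children, and (R1)–(R3) restate the construction.

For $\mathsf{efg2maim}$, two tree nodes that lie on no common play disagree on the variable at which their paths part. An assignment therefore extends at most one node of each intervention set and at most one leaf. This gives (R1) and (R3), while (R2) is the requirement on $\mu$. ∎

**Proof of Lemma 2.** Fix a leaf $\ell$ and sum the product $\Pr^\pi(\mathbf s)$ over all $\mathbf s$ extending $\ell$. By (R1) and (R2), the factors of the variables on the play to $\ell$ are constant, with product $P^{\bar\pi}(\ell)$. The other factors sum to one when their variables are eliminated in reverse topological order. Hence

$$\Pr\nolimits^\pi(\mathbf s\text{ extends }\ell)=P^{\bar\pi}(\ell).$$

As $\ell$ varies, these events are disjoint and their probabilities sum to one. By (R3), $u$ equals $U(\ell)$ on the event for $\ell$. Both claims follow. ∎

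### A.2 Proof of Theorem 1

For the reduced tree, replace Lemmas 1 and 2 by Appendix A.3.

**(a)** Restriction maps $\Pi$ onto $\Sigma$, and $f$ sends $\sigma$ to its fibre. Profiles in one fibre differ only at contexts that are not information sets. By Lemma 2, these contexts are null and $f$ preserves payoffs. For $\mathsf{maim2efg}$, every play meets every decision, so by the second claim of Lemma 2 these contexts even have probability zero under every profile.

**(b)** Let $\delta$ be a perturbation of $\mathcal M$, or zero, and let $\bar\delta$ be its restriction to the information sets. Restriction preserves payoffs and maps each player's $\delta$-admissible policies onto their $\bar\delta$-admissible strategies. Profitable deviations therefore correspond, so for $\delta$-admissible $\pi$,

$$\pi\text{ is an NE of }\mathcal M(\delta)\iff\bar\pi\text{ is an NE of }\mathcal G(\bar\delta).\tag{1}$$

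Now take $\delta=0$. Note that the proofs of (a) and (b) apply whenever a tree reads a model.

**(c)** Let $r$ be the root of $\mathcal G'$. Let $\mathbf B$ consist of $\mathbf T$ and the utility nodes whose parents all lie in $\mathbf Y\cup\mathbf T$. We claim that:

1. No edge leaves $\mathbf B$, and every edge entering $\mathbf B$ starts in $\mathbf Y$.
2. $\mathbf Y\subseteq\mathbf{Pa}_D$ for every decision $D\in\mathbf B$.

For $\mathsf{maim2efg}$, claim 1 holds because $\mathbf Y$ is an initial segment of the topological order and $\mathbf B$ is its complement. If some $Y\in\mathbf Y$ were not a parent of $D$, take a node of $\mathcal G'$ labelled $D$ and change its value of $Y$. The result lies in the same information set but outside $\mathcal G'$, which is impossible. This gives claim 2.

For $\mathsf{efg2maim}$, an edge between variables joins two that occur in that order on some play, and the parents of a utility node are the variables of a play. So regularity gives claim 1. All nodes of an information set $I$ of $\mathcal G'$ extend $r$, so $\mathbf Y\subseteq\mu(I)$, which is claim 2.

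It follows that $\mathbf B$ is a subgame base. Directed paths cannot leave $\mathbf B$. If $Z\notin\mathbf B$, any path from $\hat Z$ to a descendant of a decision $D\in\mathbf B$ must cross into $\mathbf B$ along an edge $Y\to V$ with $Y\in\mathbf Y$. Then $Y$ is a non-collider in $\mathbf{Pa}_D$, and the path is blocked.

Take any setting $\mathbf y$ of the nodes outside $\mathbf B$ that extends $r$. Let $\mathcal M'$ be the resulting subgame, and let $\mathcal M^+$ be the same model before reclassification. Each node of $\mathcal G'$ keeps its probabilities and its context, apart from the common values on $\mathbf Y$. The utility nodes carrying the payoff of a leaf of $\mathcal G'$ have their parents on its play, so they lie in $\mathbf B$. Thus (R1)–(R3) are inherited, and $\mathcal G'$ reads $\mathcal M^+$.

By (a), restriction gives a natural mapping between $\mathcal G'$ and $\mathcal M^+$. It agrees with $f$, since the profile that $\pi$ induces in $\mathcal M^+$ restricts to $\bar\pi$ on $\mathcal G'$. Finally, a reclassified utility node has no decision ancestor in $\mathcal M^+$, so its expected value is constant.

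**(d)** An SPE $\pi$ induces an NE in each $\mathcal M'$ from (c). It therefore induces one in $\mathcal M^+$, whose payoffs differ only by constants. By (b), $\bar\pi$ induces an NE in $\mathcal G'$.

**(e)** If $(\delta_k,\pi_k)$ witnesses that $\pi$ is a THPE, then by (1) its restriction witnesses that $\bar\pi$ is one.

Conversely, take a witnessing sequence of perturbations and NEs for $\bar\pi$, indexed by $k\ge2$. Extend it to each remaining context, of a decision $D$ with $m$ actions, by the minimum probability $1/(km)$ and the rule

$$\Big(1-\frac1k\Big)\pi_D(d\mid\mathbf{pa}_D)+\frac1{km}.$$

The extended perturbations tend to zero. The extended profiles are admissible, tend to $\pi$, and are NEs by (1). ∎

### A.3 The Reduced Tree

This variant needs its own payoff computation, because it averages out unobserved variables. Let $\pi^0$ be the uniform policy profile and $Q=\Pr^{\pi^0}$. The reduced tree splits on the decisions and their parents in topological order, and keeps the nodes of positive $Q$-probability. Its parameters, left implicit in [3], are the chance probabilities $Q(x\mid h)$ and the payoffs $\mathbb E_Q[u\mid\ell]$. Condition (R2) holds as before, so $\bar\pi$ is defined.

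The ratio $w=\prod_D\pi_D/\pi^0_D$ depends only on the variables in the tree, and $\Pr^\pi=wQ$. A node $h$ labelled $D$ assigns all parents and no descendants of $D$, so $Q(d\mid h)=\pi^0_D(d\mid\mathbf{pa}_D)$. The chain rule gives $P^{\bar\pi}(\ell)=w(\ell)Q(\ell)$, and hence

$$\mathcal U_{\mathcal G}(\bar\pi)=\sum_\ell w(\ell)\,Q(\ell)\,\mathbb E_Q[u\mid\ell]=\mathbb E_Q[wu]=\mathcal U_{\mathcal M}(\pi).$$

Also, $\Pr^\pi(\mathbf s)>0$ implies $Q(\mathbf s)>0$, so $\mathbf s$ extends a leaf. These facts and (R2) are all that parts (a), (b), and (e) use. ∎

### A.4 Proof of Proposition 1

We first show that, in each example, a base containing a decision contains every variable and all utility nodes of the two firms. Write $U^i$ for a utility node of player $i$. Each firm's utility nodes are r-reachable from its decision. If the base contains $A$, it contains $D$, by the path $\hat D\to D\to U^1$. The remaining implications are as follows.

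1. If it contains $D$, it contains $A$, by $\hat A\to A\to U^2$. It then contains the path $A\to X\to D$.
2. If it contains $D$, it contains $H$, by $\hat H\to H\to U^2$. It then contains the path $H\to X\to A\to D$.
3. If it contains $D$, it contains $E$, by $\hat E\to E\to U^2$. If it contains $E$, it contains $A$, by $\hat A\to A\to U^3$. Here we use the utility nodes with parents $A,D,E$.

Thus every MAIM subgame with a decision has the same profiles and payoffs as $\mathcal M$, and every NE is an SPE. In particular, always staying out and always fighting is an SPE with payoffs $(2,3)$ to the firms. So is any profile differing from it only at null contexts.

In each tree, however, every node at which the incumbent responds to entry is the root of a subgame. In every SPE of $\mathcal G$ the incumbent therefore yields, the entrant enters, and the firms receive $(3,2)$. So no payoff-preserving mapping satisfies (d).

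In such an EFG subgame, the incumbent's expected payoff ranges over an interval of length 1. In a MAIM subgame the length is 2, or 0 if there is no decision. So (c) fails as well, even up to constants. ∎
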